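# Leaf Values of Maximum Risk Minimization Can Need a Sample Size Doubly Exponential in the Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum risk minimization (MaxRM) selects the predictor whose largest risk across $K$ environments is smallest. For a regression tree with a fixed partition into $T$ leaves, Freni et al. (2025) prove that the empirical MaxRM leaf values are consistent. We determine how fast this convergence can be. We assume bounded responses, $m$ observations per environment, and leaf probabilities that are either zero or bounded below. For the mean squared error and $K\ge2$, the minimax squared error of the leaf values is of exact order $m^{-2^{-L}}$, where $L=\min\{T,\lfloor K/2\rfloor\}$. With enough leaves, the worst-case sample size for a fixed small accuracy is therefore doubly exponential in $K$. If $T>K/2$, the same rate holds for the negative reward and, for odd $K$, for the regret. The lexicographic minimax solution attains this rate, and its squared error is $O(1/m)$ at every fixed distribution. In contrast, for the mean squared error and $T\ge K\ge3$, the set of empirical solutions studied by Freni et al. converges at the exact worst-case rate $m^{-2^{-(K-1)}}$, which already occurs at a fixed distribution.

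## 1 Introduction

Suppose that a real response $Y$ is to be predicted from covariates $X$, and that the training data come from $K$ environments with distributions $P_e$, $e\in\mathcal E_{\rm tr}$. Given a risk $R_e$ for each environment, maximum risk minimization (MaxRM) targets a solution of

$$\min_{f\in\mathcal F}\ \max_{e\in\mathcal E_{\rm tr}}R_e(f).$$

This principle underlies maximin effects (Meinshausen and Bühlmann, 2015) and group distributionally robust optimization (Sagawa et al., 2020). Freni et al. (2025) bring it to random forests and allow the covariate distribution to change across environments. Their main method, the post-hoc adjustment, keeps the partition of each tree and refits the leaf values with the MaxRM objective. They show that the refitted values approach the population solutions, but give no rate. The distance to the population solution is also the criterion by which their Figure 1 compares methods. We ask how small this distance can be made.

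One strand of earlier work bounds the excess maximum risk. There, sample complexities are polynomial in $K$ (e.g., Haghtalab et al., 2022; Hanashiro et al., 2026). For a fixed partition and $m$ observations per environment, the proof of Freni et al. gives an excess risk of $O(m^{-1/2})$.

A second strand concerns the minimizer itself. Kennerberg and Wit (2024) prove consistency for quadratic minimax problems. Guo (2024) shows that maximin estimators can be unstable when environments are similar. For a strongly convex objective, Guo et al. (2025, Proposition 1) bound the squared error by $O(m^{-1/2})$ before deriving sharper bounds. Wang et al. (2025) give an explicit solution for two environments, in which the difference of the noise variances is divided by the squared distance between the regression functions. This effect is the first step of our lower bound. The last three works evaluate all risks under one covariate distribution. For trees under covariate shift, an environment may miss some leaves, and strong convexity is lost.

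Optimization theory describes what can happen then. For convex quadratic inequalities, the distance to the feasible set can be an iterated square root of the constraint violation (Wang and Pang, 1994; see also Sturm, 2000, and Drusvyatskiy and Wolkowicz, 2017, Section 4.5). The standard example is the chain $x_1^2\le0$, $x_{j+1}^2\le x_j$, and we borrow the idea of chaining from it. Such examples show that *some* approximate solutions are inaccurate. They do not give a statistical lower bound, since an estimator can choose among the approximate solutions.

In this work, we find the best possible choice. We consider a fixed partition, bounded responses, and leaf probabilities that are zero or bounded below. We prove a lower bound for all estimators, in which every *pair* of environments costs one square root as long as leaves are available (Theorem 3). We then show that the lexicographic minimax (leximax) solution loses no more than this (Theorem 7). Leximax solutions are classical (Schmeidler, 1969) and can be unstable in general (Diana et al., 2021; Abernethy et al., 2024). For tree risks, we prove that they are Hölder stable with the optimal exponent (Proposition 6). Finally, an unfavourable post-hoc solution can lose a square root for every environment but one (Theorem 10). To our knowledge, these are the first minimax rates for a MaxRM solution whose exponent depends on the number of environments.

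Table 1 collects the rates. As an illustration, take the mean squared error, 20 environments, 10 leaves and responses in $[-1,1]$. Theorem 3 yields two models whose MaxRM predictions on one leaf are above $0.22$ and below $-0.22$, respectively. With $10^{100}$ observations per environment, the two laws of the data are still within total variation distance $0.1$.

| Estimator | At a fixed distribution | Worst case over distributions |
|---|---|---|
| Least favourable post-hoc solution | can be $m^{-2^{-(K-1)}}$ | $m^{-2^{-(K-1)}}$ |
| Leximax post-hoc solution | $O(m^{-1})$ | $m^{-2^{-\lfloor K/2\rfloor}}$ |
| Best possible estimator | | $m^{-2^{-\lfloor K/2\rfloor}}$ |

*Table 1: Order of the expected squared error of the leaf values under Assumption 2, for the mean squared error and fixed $T\ge K\ge3$.*

### 1.1 Notation

We write $\mathbb E_e$ for expectation under $P_e$. For $u\in\mathbb R^T$ and a set $B$ of leaves, $u_B$ agrees with $u$ on $B$ and is zero elsewhere. For sets $C,D\subseteq\mathbb R^T$, let

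$$\operatorname{dist}(\theta,D):=\inf_{\theta'\in D}\|\theta-\theta'\|_\infty^2,\qquad d_\subset(C,D):=\sup_{\theta\in C}\operatorname{dist}(\theta,D).$$

Freni et al. use the squared Euclidean norm instead. Our lower bounds hold unchanged for that choice, and our upper bounds hold after multiplication by $T$.

## 2 Estimating the leaf values of a MaxRM tree

We use the framework of Freni et al. (2025, Section 4), with responses scaled to $[-1,1]$ and equal sample sizes.

**Setting 1.** *The covariate space is partitioned into fixed nonempty leaves $\mathcal X_1,\dots,\mathcal X_T$. The tree $h_\theta$ predicts $\theta_t$ on $\mathcal X_t$, where $\theta\in\Theta:=[-1,1]^T$. There are $K$ environments, and $|Y|\le1$ almost surely in each. We observe $m$ i.i.d. pairs from each environment, independently across environments.*

Define

$$p_{et}:=P_e(X\in\mathcal X_t),\qquad a_{et}:=\mathbb E_e[Y\mathbf 1_{\{X\in\mathcal X_t\}}],\qquad S_e:=\{t:p_{et}>0\}.$$

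We consider three risks: the mean squared error (MSE), the negative reward (NRW) and the regret (Reg). The NRW subtracts $\mathbb E_e[Y^2]$ from the MSE. The regret subtracts the MSE of the best tree on the partition. For each $r\in\{\mathrm{MSE},\mathrm{NRW},\mathrm{Reg}\}$, the risk of $h_\theta$ is

$$R_e^r(\theta)=b_e^r+\sum_{t}\big(p_{et}\theta_t^2-2a_{et}\theta_t\big),\tag{1}$$

where $b_e^{\rm MSE}=\mathbb E_e[Y^2]$, $b_e^{\rm NRW}=0$, and $b_e^{\rm Reg}=-\min_{\theta\in\Theta}\sum_t(p_{et}\theta_t^2-2a_{et}\theta_t)$.

The empirical risk $\hat R_e^r$ replaces expectations by averages over the observations from environment $e$. These are taken either from the original data or from a bootstrap sample of size $Km$ of the pooled data, with empty averages set to zero. All results cover both versions. The population solutions and the post-hoc solutions are

$$\Theta_0^r:=\arg\min_{\theta\in\Theta}\max_eR_e^r(\theta),\qquad\hat\Theta^r:=\arg\min_{\theta\in\Theta}\max_e\hat R_e^r(\theta).$$

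Freni et al. prove that $d_\subset(\hat\Theta^r,\Theta_0^r)\to0$ in probability. To obtain uniform rates, we fix $\rho\in(0,1/4]$ and rule out very rare leaves.

**Assumption 2 (Leaf probabilities).** *For all $e$ and $t$, either $p_{et}=0$ or $p_{et}\ge\rho$.*

Every fixed model satisfies this for some $\rho$. Let $\mathcal M$ be the class of models $\mathbf P=(P_e)_{e\in\mathcal E_{\rm tr}}$ that satisfy Setting 1 and Assumption 2. The minimax error is

$$\mathfrak M_m^r:=\inf_{\hat\theta}\ \sup_{\mathbf P\in\mathcal M}\ \mathbb E\big[\operatorname{dist}(\hat\theta,\Theta_0^r)\big],$$

where the infimum runs over all estimators, including randomized ones. An estimator only has to be close to one population solution.

## 3 A lower bound for all estimators

Let $L:=\min\{T,\lfloor K/2\rfloor\}$ and

$$L_{\rm MSE}:=L,\qquad L_{\rm NRW}:=\min\{T-1,\lfloor K/2\rfloor\},\qquad L_{\rm Reg}:=\min\{T-1,\lfloor(K-1)/2\rfloor\}.$$

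**Theorem 3 (Minimax lower bound).** *Let $r\in\{\mathrm{MSE},\mathrm{NRW},\mathrm{Reg}\}$ and suppose that $L_r\ge1$. For all $m\ge1$,*

$$\mathfrak M_m^r\ \ge\ \frac{\delta^2}{2},\qquad\text{where}\quad\delta^2:=\frac1{16}\min\Big\{1,\ \frac1{16\rho^2}\Big(\frac{\rho^4}{m}\Big)^{2^{-L_r}}\Big\}.$$

*More precisely, $\mathcal M$ contains two models under which the laws of the data are within total variation distance $1/10$, while on one leaf all population solutions equal $\delta$ in the first model and $-\delta$ in the second.*

The proof is in Appendix A.2. For the MSE, the idea is as follows. Two environments share leaf 1 and have means $\pm\delta_1$ there. A change of order $\delta_1^2$ in their noise variances decides which of them is worse, and so switches $\theta_1$ between $\pm\delta_1$. This change cannot be detected reliably if $\delta_1^2$ is a small multiple of $m^{-1/2}$.

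A second pair shares leaf 2, with means $\pm\delta_2$. This pair also visits leaf 1, where its means have constant size and opposite signs. Switching $\theta_1$ changes the difference of its two risks by order $\delta_1$, which suffices to switch $\theta_2$ if $\delta_2^2\asymp\delta_1$. Each further pair contributes another square root.

The example in the introduction takes $\rho=1/4$, $L=10$ and $m=10^{100}$, which gives $\delta>0.22$.

**Remark 4 (Scope of the lower bound).**

(i) The two models have the same covariate distributions, and their noise is homoscedastic within each environment. Unlabeled data therefore do not help.

(ii) The bound is not caused by restricting predictions to trees. In both models, the regression functions are constant on leaves, and all environments that visit leaf $t$ have the same covariate law $\nu_t$ within it. For a square-integrable $f$ with leaf averages $\theta_t=\int f\,d\nu_t$, the risk is thus $R_e^r(\theta)+\sum_tp_{et}\operatorname{Var}_{\nu_t}(f)$. The MaxRM solution over all functions is therefore the same tree on the visited leaves. By Jensen's inequality, every estimator of this function has mean integrated squared error at least $\delta^2/2$ under $\nu_{L_r}$ in one of the models.

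(iii) If $L_r\ge2$, then for each $m$ the bound equals $1/32$ once $\rho$ is small enough. Without Assumption 2, no estimator is uniformly consistent in this case.

## 4 Attaining the lower bound

### 4.1 Leximax leaf values

We treat population and empirical risks together. A *system* is a family $Q=(Q_e)_{e\in\mathcal E_{\rm tr}}$ of functions of the form (1) whose coefficients satisfy $b_e\in\mathbb R$, $|a_{et}|\le p_{et}$ and $\sum_tp_{et}\le1$.

**Definition 5 (Leximax solution).** *A leximax solution of $Q$ is a point $\theta\in\Theta$ for which the vector $(Q_e(\theta))_e$, sorted in decreasing order, is lexicographically smallest. On leaves outside $\bigcup_eS_e$, we require $\theta_t=0$.*

A solution exists, because one can minimize the continuous order statistics one after another on compact sets. Proposition 6 shows that it is unique, and we denote it by $\operatorname{lex}(Q)$. Since it minimizes the largest risk, $\operatorname{lex}(R^r)\in\Theta_0^r$ and $\operatorname{lex}(\hat R^r)\in\hat\Theta^r$.

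It can be computed from exact solutions of at most $K$ second-order cone programs. Solve the MaxRM problem and take optimal multipliers $(q_e)_e$. Every solution minimizes $\sum_eq_eQ_e$, so its values on $S_e$ are determined whenever $q_e>0$. Fix these values, remove these environments, and repeat.

### 4.2 Stability and convergence rates

For systems $Q$ and $Q'$, define

$$\varepsilon(Q,Q'):=\max_e\Big\{|b_e-b_e'|+2\sum_t\big(|p_{et}-p_{et}'|+|a_{et}-a_{et}'|\big)\Big\}.$$

We call $(Q,Q')$ *admissible* if $Q$ satisfies Assumption 2 and $p'_{et}=0$ whenever $p_{et}=0$.

**Proposition 6 (Stability of leximax solutions).** *Every system has a unique leximax solution, and the following statements hold.*

*(i) For every admissible pair,*

$$\|\operatorname{lex}(Q')-\operatorname{lex}(Q)\|_\infty\le\frac{20}{\rho}\,\varepsilon(Q,Q')^{2^{-L}}.$$

*(ii) For every $Q$ satisfying Assumption 2, there is $C_Q<\infty$ such that, whenever $(Q,Q')$ is admissible,*

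$$\|\operatorname{lex}(Q')-\operatorname{lex}(Q)\|_\infty\le C_Q\,\varepsilon(Q,Q').$$

The proof is in Appendix A.3. It uses optimality at both ends of the segment between the two solutions. At each end, some environment blocks a move towards the other end. If it is the same environment, its leaves are controlled without any loss. Otherwise we lose one square root, but control the leaves of two environments. This can happen at most $\lfloor K/2\rfloor$ times.

**Theorem 7 (Rates of the leximax estimator).** *For all $r\in\{\mathrm{MSE},\mathrm{NRW},\mathrm{Reg}\}$, $\mathbf P\in\mathcal M$ and $m\ge1$,*

$$\mathbb E\big\|\operatorname{lex}(\hat R^r)-\operatorname{lex}(R^r)\big\|_\infty^2\ \le\ \min\Big\{\frac{400}{\rho^2}\Big(\frac{300K}{\rho^2m}\Big)^{2^{-L}},\ \frac{C_{\mathbf P}}m\Big\},$$

*where $C_{\mathbf P}<\infty$ depends on the model but not on $m$.*

Together with Theorem 3, this identifies the minimax rate whenever $L_r=L\ge1$.

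**Corollary 8 (Minimax rate and sample complexity).** *Let $K\ge2$. Suppose that $r=\mathrm{MSE}$, or that $r=\mathrm{NRW}$ and $T>K/2$, or that $r=\mathrm{Reg}$, $T>K/2$ and $K$ is odd. Then, for fixed $K$, $T$ and $\rho$,*

$$\mathfrak M_m^r\asymp m^{-2^{-L}}.$$

*Moreover, for $0<\gamma<1/32$, the first of the conditions*

$$m\ge\rho^4\Big(\frac1{512\rho^2\gamma}\Big)^{2^L},\qquad m\ge\frac{300K}{\rho^2}\Big(\frac{400}{\rho^2\gamma}\Big)^{2^L}$$

*is necessary for $\mathfrak M_m^r\le\gamma$, and the second is sufficient.*

Both results are proved in Appendix A.4. In the remaining cases with $K\ge2$, we have $L_r=L-1$, and we do not determine the exact exponent.

**Remark 9 (The role of partial overlap).** The proof of Proposition 6 also allows $L$ to be replaced by the number of distinct sets among the $S_e$. If all environments visit the same leaves, the squared error is thus $O(m^{-1/2})$ for every $K$. Under Assumption 2, slower rates require environments that visit different leaves.

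## 5 Convergence rate of the post-hoc adjustment

The consistency theorem of Freni et al. covers every element of $\hat\Theta^r$. We now determine its worst-case rate for the MSE.

We also study one natural selection. Freni et al. (2025, Section 3.1) resolve ties by an implicit regularization towards the ordinary random forest values $\hat\theta^{\rm RF}$. These are the pooled leaf means, which we set to zero on empty leaves. We formalize this preference by the Euclidean projection $\tilde\theta$ of $\hat\theta^{\rm RF}$ onto $\hat\Theta^{\rm MSE}$. A particular numerical solver need not return this point.

**Theorem 10 (Rate of the post-hoc solutions).**

*(i) For all three risks, all $\mathbf P\in\mathcal M$ and all $m\ge1$,*

$$\mathbb E\big[d_\subset(\hat\Theta^r,\Theta_0^r)\big]\le\frac{400}{\rho^2}\Big(\frac{300K}{\rho^2m}\Big)^{2^{-\min\{T,K-1\}}}.$$

*(ii) Let $T\ge K\ge3$. There are a model $\mathbf P\in\mathcal M$ and a constant $c>0$, both independent of $m$, such that, for all large $m$,*

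$$\mathbb E\big[d_\subset(\hat\Theta^{\rm MSE},\Theta_0^{\rm MSE})\big]\ge c\,m^{-2^{-(K-1)}}.$$

*(iii) In the model of (ii), there is a leaf $t$ on which all population solutions vanish and, for all large $m$,*

$$\big(\mathbb E[\tilde\theta_t]\big)^2\ge c\,m^{-2^{-(K-2)}}.$$

The proof is in Appendix A.5. Parts (i) and (ii) are statistical counterparts of the error bound of Wang and Pang (1994) and of the standard chain example. Part (iii) bounds a bias, so it persists when trees with this partition are averaged over any number of bootstrap samples. For $K\ge5$, the selection $\tilde\theta$ thus misses the minimax rate, in a model where the leximax selection has squared error $O(1/m)$.

## 6 Summary and future work

We have quantified how far the consistency of MaxRM leaf values can be strengthened. For the MSE, a fixed partition, bounded responses and Assumption 2, the best uniform rate is $m^{-2^{-\min\{T,\lfloor K/2\rfloor\}}}$. A tree can therefore have nearly optimal maximum risk long before its predictions are close to those of a population solution. Leximax tie-breaking achieves the best uniform rate and the parametric rate in each fixed model.

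Several questions remain. The exact exponent is open for the regret with even $K$, and for the regret and the negative reward with $T\le K/2$. Our hard models have many environments tied for the largest risk, so it would be useful to bound $C_{\mathbf P}$ by quantities that can be estimated from data. Finally, we have not treated partitions that are learned from the data or that grow with $m$.

## Appendix A. Proofs

### A.1 Additional results

Let $Q,Q'$ be systems and $\varepsilon=\varepsilon(Q,Q')$. For all $e$, all $\theta,\theta'\in\Theta$ and all $u\in\mathbb R^T$, the form (1) gives

$$|Q_e(\theta)-Q_e'(\theta)|\le\varepsilon,\qquad\|\nabla Q_e(\theta)-\nabla Q_e'(\theta)\|_1\le\varepsilon,\qquad|Q_e(\theta)-Q_e(\theta')|\le4\|\theta-\theta'\|_\infty,\tag{2}$$

$$Q_e(\theta+u)=Q_e(\theta)+\nabla Q_e(\theta)^\top u+\sum_tp_{et}u_t^2.\tag{3}$$

We write $A(u):=\{e:u_t\ne0\text{ for some }t\in S_e\}$ for the environments affected by a move in direction $u$.

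**Lemma 11 (Sampling error).** *For all $\mathbf P\in\mathcal M$ and all three risks, the pair $(R^r,\hat R^r)$ is almost surely admissible, and $\mathbb E[\varepsilon(R^r,\hat R^r)^2]\le300K/(\rho^2m)$.*

*Proof.* Almost surely, no observation of environment $e$ falls in a leaf outside $S_e$. This gives admissibility.

Let $g$ be a function with $|g|\le1$. Its average over the original observations from $e$ has mean squared error at most $1/m$. For the bootstrap, let $N_e\sim\mathrm{Bin}(Km,1/K)$ count the draws from $e$. Given the data and $N_e$, the bootstrap average differs from the original average by at most $1/(N_e\vee1)\le2/(N_e+1)$ in mean square. Moreover, $\mathbb E[1/(N_e+1)]\le K/(Km+1)\le1/m$. In both versions, the mean squared error is therefore at most $6/m$.

This applies to $\hat p_{et}$, $\hat a_{et}$ and $\hat b_e^{\rm MSE}$. For the regret,

$$|\hat b_e^{\rm Reg}-b_e^{\rm Reg}|\le\sum_t\big(|\hat p_{et}-p_{et}|+2|\hat a_{et}-a_{et}|\big).$$

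Since $|S_e|\le1/\rho$, Minkowski's inequality bounds the $L^2$ norm of the $e$-th term in the definition of $\varepsilon$ by $(7/\rho)\sqrt{6/m}$. Squaring and summing over $e$ proves the claim. ∎

**Lemma 12 (Blocking environment).** *Let $\theta$ be a leximax solution of $Q$, and let $u\in\mathbb R^T$ satisfy $A(u)\ne\emptyset$. Then some $e\in A(u)$ satisfies*

$$Q_e(\theta)=\max_{g\in A(u)}Q_g(\theta)\qquad\text{and}\qquad\nabla Q_e(\theta)^\top u\ge0.$$

*Proof.* Let $M$ be the maximum, and suppose that every $e\in A(u)$ attaining it has $\nabla Q_e(\theta)^\top u<0$. For small $s>0$, all risks in $A(u)$ are then below $M$ at $\theta+su$, and the other risks are unchanged.

Clip $\theta+su$ to $\Theta$. This affects only coordinates with $u_t\ne0$, and it increases no risk because $|a_{et}|\le p_{et}$. The resulting risk vector has the same entries above $M$ as before and fewer entries equal to $M$. After sorting, it is lexicographically smaller, which is a contradiction. ∎

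For the next lemma, let $(Q,Q')$ be admissible with $\varepsilon\le\rho$. Then both systems have the same sets $S_e$, and $p'_{et}\ge\rho/2$ for $t\in S_e$. Define

$$\eta_j:=\frac{20}\rho\,\varepsilon^{2^{-j}},\qquad\text{so that}\qquad\varepsilon\le\eta_0\le\eta_1\le\cdots\quad\text{and}\quad\eta_{j+1}^2=\frac{20}\rho\,\eta_j.\tag{4}$$

**Lemma 13 (Two-sided comparison).** *Let $\theta,\theta'\in\Theta$ and $\Delta:=\theta'-\theta$. Let $B$ be a set of leaves with $\|\Delta_B\|_\infty\le\eta_j$, and put $u:=\Delta-\Delta_B$. Suppose that $e,e'$ belong to a set $A$ of environments and that*

$$Q_e(\theta)=\max_{g\in A}Q_g(\theta),\quad\nabla Q_e(\theta)^\top u\ge0,\qquad Q'_{e'}(\theta')=\max_{g\in A}Q'_g(\theta'),\quad\nabla Q'_{e'}(\theta')^\top u\le0.$$

*Then $\|\Delta_{B\cup S_e\cup S_{e'}}\|_\infty\le\eta_{j+1}$. If $e=e'$, the bound improves to $\eta_j$.*

*Proof.* Denote the two maxima by $M$ and $M'$. The points $\theta+u$ and $\theta'-u$ lie in $\Theta$, within distance $\eta_j$ of $\theta'$ and $\theta$, respectively. By (2) and (3),

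$$M+\sum_tp_{et}u_t^2\le Q_e(\theta+u)\le M'+\varepsilon+4\eta_j,$$

$$M'+\sum_tp'_{e't}u_t^2\le Q'_{e'}(\theta'-u)\le M+\varepsilon+4\eta_j.$$

Adding these inequalities gives $(\rho/2)u_t^2\le2\varepsilon+8\eta_j\le10\eta_j$ for all $t\in S_e\cup S_{e'}$. The first claim follows from (4).

Now let $e=e'$. Since $\Delta_tu_t=u_t^2$ for every $t$,

$$
\begin{aligned}
2\rho\|u_{S_e}\|_\infty^2\le2\sum_tp_{et}u_t^2&=\big(\nabla Q_e(\theta')-\nabla Q_e(\theta)\big)^\top u\\
&\le\big(\nabla Q_e(\theta')-\nabla Q'_e(\theta')\big)^\top u\le\varepsilon\|u_{S_e}\|_\infty.
\end{aligned}
$$

The last step uses (2) and the fact that both gradients vanish outside $S_e$. Hence $\|u_{S_e}\|_\infty\le\varepsilon/(2\rho)\le\eta_j$. ∎

### A.2 Proof of Theorem 3

Write $J:=L_r$. We construct models $\mathbf P^z$, $z\in\{-1,1\}$, identify their solutions, and then apply Le Cam's two-point method.

**Step 1: Covariates and regression functions.** For $\ell=1,\dots,J$, define

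$$\delta_\ell:=\frac{(16\rho\delta)^{2^{J-\ell}}}{16\rho}.$$

We have $16\rho\delta\le1$ and $(16\rho\delta)^2\le(\rho^4/m)^{2^{-J}}$. Therefore

$$\delta_1\le\dots\le\delta_J=\delta\le\tfrac14,\qquad\delta_{\ell-1}=16\rho\delta_\ell^2,\qquad\delta_1^4\le\frac1{16^4m}.\tag{5}$$

Let $w:=1$ for the MSE and $w:=1/2$ otherwise, and put $\alpha:=1/(16(w-\rho))\le1/4$. We use leaves labelled $1,\dots,J$. For the NRW and the regret, we use one more leaf, labelled $0$. No environment visits any other leaf. Within leaf $t$, covariates follow a fixed law $\nu_t$, and environment $e$ has a constant regression function $\mu_{et}$.

There are $2J$ *paired* environments $e=(\ell,s)$, with $\ell\in\{1,\dots,J\}$ and $s\in\{-1,1\}$:

- Environment $(1,s)$ has mass $w$ on leaf $1$, with mean $s\delta_1$.
- For $\ell\ge2$, environment $(\ell,s)$ has mass $\rho$ on leaf $\ell$, with mean $s\delta_\ell$, and mass $w-\rho$ on leaf $\ell-1$, with mean $-s\alpha$.
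- If $w=1/2$, each paired environment has mass $1/2$ on leaf $0$, with a mean $c_e$ chosen below.

Let $\theta^z_\ell:=z\delta_\ell$ for $\ell=1,\dots,J$, and put $G_e:=\sum_{t\ge1}p_{et}(\theta_t^z-\mu_{et})^2$. Then

$$G_{(1,z)}=0,\qquad G_{(1,-z)}=4w\delta_1^2.$$

For $\ell\ge2$, (5) gives $(w-\rho)\alpha\delta_{\ell-1}=\rho\delta_\ell^2$, so the cross terms cancel:

$$G_{(\ell,s)}=\rho\delta_\ell^2(z-s)^2+(w-\rho)(z\delta_{\ell-1}+s\alpha)^2=2\rho\delta_\ell^2+(w-\rho)(\delta_{\ell-1}^2+\alpha^2).\tag{6}$$

This value does not depend on $z$. By (5), all $G_e$ lie in $[0,w/8]$.

**Step 2: Equalizing the risks.** We complete the model so that all paired environments have the same risk $v$ at $\theta^z$. The other $K-2J$ environments are identical *fillers*, whose risk at $\theta^z$ is at most $v$. In all cases, the noise is independent of the covariates.

*MSE.* The noise of a paired environment equals $\pm3/4$ with probability $\kappa_e/2$ each, and $0$ otherwise, where

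$$\kappa_e:=\tfrac{16}9\big(\tfrac38-G_e\big)\in\big[\tfrac49,\tfrac23\big].$$

Its variance is $3/8-G_e$, so $v=3/8$. A filler lives on leaf $1$ with $Y=0$, and has risk $\delta_1^2\le v$.

For the other two risks, the noise in every environment has density $\psi^2$, where $\psi(x):=2\cos(2\pi x)\mathbf 1_{\{|x|\le1/4\}}$.

*NRW.* Put $g_e:=G_e-\sum_{t\ge1}p_{et}\mu_{et}^2+w\delta_1^2$. For $\ell=1$, this equals $G_e$. For $\ell\ge2$, it equals $\rho\delta_\ell^2+(w-\rho)\delta_{\ell-1}^2+w\delta_1^2$. Thus $g_e\in[0,1/16]$. Set $\theta_0^z:=1/2$ and $c_e:=1/2+2g_e$. Then

$$R_e^{\rm NRW}(\theta^z)=\tfrac12\big(\tfrac14-c_e\big)+g_e-\tfrac12\delta_1^2=-\tfrac18-\tfrac12\delta_1^2=:v.$$

A filler lives on leaf $0$ with mean $1/2$, and has risk $-1/4\le v$.

*Regret.* Set $\theta_0^z:=0$ and $c_e:=(1/2-2G_e)^{1/2}\in[1/2,3/4]$. Then

$$R_e^{\rm Reg}(\theta^z)=\tfrac12c_e^2+G_e=\tfrac14=:v.$$

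A filler lives on leaf $0$ with mean $-1/2$, and has risk $v$. Since $2J\le K-1$, there is at least one filler.

In all three cases, $|Y|\le1$ and all positive leaf probabilities are at least $\rho$. Hence $\mathbf P^z\in\mathcal M$.

**Step 3: The population solutions.** Let $\theta$ be a population solution under $\mathbf P^z$. By Step 2, $R_e^r(\theta)\le v$ for all $e$. Recall that $R_e^r(\theta)$ equals $\sum_tp_{et}(\theta_t-\mu_{et})^2$ up to an additive constant.

For the MSE and the NRW, $\theta^z$ agrees with the means of environment $(1,z)$ on all of its leaves. So $v$ is the smallest possible risk in that environment, which forces $\theta=\theta^z$ on $S_{(1,z)}$.

For the regret, the filler gives $(\theta_0+1/2)^2\le1/4$, so $\theta_0\le0$. With $c=c_{(1,z)}>0$, environment $(1,z)$ gives

$$(\theta_0-c)^2+(\theta_1-z\delta_1)^2\le c^2.$$

Together these imply $\theta_0=0$ and $\theta_1=z\delta_1$.

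Now let $\ell\ge2$, and suppose that $\theta=\theta^z$ on the leaves with labels below $\ell$. Then $R^r_{(\ell,z)}(\theta)=v+\rho(\theta_\ell-z\delta_\ell)^2$, so $\theta_\ell=z\delta_\ell$. By induction, every population solution has $\theta_J=z\delta$.

**Step 4: The two models are close.** By (6), only the two environments $(1,\pm1)$ depend on $z$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use three standard facts: $H^2\le\chi^2$, $H^2$ is subadditive over products, and $\mathrm{TV}\le H$ (Tsybakov, 2009, Section 2.4).

For the MSE, changing $z$ switches $\kappa_e$ between $2/3$ and $2/3-64\delta_1^2/9$. For one observation,

$$H^2\le\frac{(64\delta_1^2/9)^2}{2/9}\le320\,\delta_1^4.$$

For the other two risks, changing $z$ shifts $c_e$ by at most $4\delta_1^2$. The function $\psi$ is absolutely continuous with $\int(\psi')^2=4\pi^2$, so $\int(\psi(x)-\psi(x-h))^2dx\le4\pi^2h^2$. Since leaf $0$ has mass $1/2$, one observation satisfies

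$$H^2\le\tfrac12\cdot4\pi^2(4\delta_1^2)^2\le320\,\delta_1^4.$$

By (5), the laws $\mathbb P_+$ and $\mathbb P_-$ of the full data satisfy $H^2\le640m\delta_1^4<1/100$. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/10$.

Finally, $(x-\delta)^2+(x+\delta)^2\ge2\delta^2$ for all $x$. By Step 3, every estimator satisfies

$$\max_z\mathbb E_z\big[\operatorname{dist}(\hat\theta,\Theta_0^r)\big]\ge\frac12\sum_z\mathbb E_z\big[(\hat\theta_J-z\delta)^2\big]\ge\delta^2\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\frac{\delta^2}2.\qquad∎$$

### A.3 Proof of Proposition 6

**Proof of (i) and of uniqueness.** Let $\theta$ and $\theta'$ be any leximax solutions of $Q$ and $Q'$, and put $\Delta:=\theta'-\theta$. If $\varepsilon>\rho$, the claimed bound exceeds $2$ and holds trivially. So assume that $\varepsilon\le\rho$. Both systems then have the same sets $S_e$, and $\Delta$ vanishes outside their union.

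We grow a set $B$ of leaves and a counter $j$, maintaining $\|\Delta_B\|_\infty\le\eta_j$. Start with $B=\emptyset$ and $j=0$. While $u:=\Delta-\Delta_B$ is nonzero, perform the following round.

The set $A(u)$ is nonempty. Apply Lemma 12 to $(Q,\theta,u)$ and to $(Q',\theta',-u)$. This yields $e,e'\in A(u)$ that satisfy the conditions of Lemma 13 with $A=A(u)$. Replace $B$ by $B\cup S_e\cup S_{e'}$, and increase $j$ by one if $e\ne e'$. Lemma 13 preserves the invariant.

Every round adds a leaf to $B$, so there are at most $T$ rounds. Once an environment has been selected, its leaves lie in $B$, so it never belongs to $A(u)$ again. Every increase of $j$ therefore uses two new environments. At termination, $\Delta=\Delta_B$ and $j\le\min\{T,\lfloor K/2\rfloor\}=L$. Hence $\|\Delta\|_\infty\le\eta_L$, which is (i).

Every system satisfies Assumption 2 for some $\rho$, so taking $Q'=Q$ proves uniqueness. Each round also selects a set $S_e$ that was not yet contained in $B$, which justifies Remark 9.

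**Proof of (ii).** Let $\theta=\operatorname{lex}(Q)$, and suppose that the claim fails. Then there are admissible pairs $(Q,Q^k)$ such that, with $\theta^k:=\operatorname{lex}(Q^k)$ and $\varepsilon_k:=\varepsilon(Q,Q^k)$,

$$d_k:=\|\theta^k-\theta\|_\infty>k\,\varepsilon_k.$$

Since $d_k\le2$, we have $\varepsilon_k\to0$. For large $k$, the systems therefore have the same sets $S_e$, and (i) gives $d_k\to0$.

Along a subsequence, $(\theta^k-\theta)/d_k\to u$ with $\|u\|_\infty=1$. The vector $u$ vanishes outside $\bigcup_eS_e$, so $A(u)\ne\emptyset$. Since $\varepsilon_k=o(d_k)$, (2) and (3) give, for every environment $g$,

$$Q_g^k(\theta^k)=Q_g(\theta)+d_k\nabla Q_g(\theta)^\top u+o(d_k).\tag{7}$$

Apply Lemma 12 to $(Q,\theta,u)$ to obtain $e\in A(u)$, and to $(Q^k,\theta^k,-u)$ to obtain $e'\in A(u)$. Along a further subsequence, $e'$ does not depend on $k$. We have

$$Q_{e'}(\theta)\le Q_e(\theta)\qquad\text{and}\qquad Q^k_{e'}(\theta^k)\ge Q_e^k(\theta^k).$$

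By (7), this implies $\nabla Q_{e'}(\theta)^\top u\ge\nabla Q_e(\theta)^\top u\ge0$. Consequently,

$$0\ge\nabla Q^k_{e'}(\theta^k)^\top u\ge\nabla Q_{e'}(\theta^k)^\top u-\varepsilon_k\ge2d_k\sum_tp_{e't}u_t^2+o(d_k).$$

The sum is positive because $e'\in A(u)$. This is a contradiction for large $k$. ∎

### A.4 Proofs of Theorem 7 and Corollary 8

Let $\varepsilon=\varepsilon(R^r,\hat R^r)$. By Proposition 6(i) and Jensen's inequality,

$$\mathbb E\big\|\operatorname{lex}(\hat R^r)-\operatorname{lex}(R^r)\big\|_\infty^2\le\frac{400}{\rho^2}\,\mathbb E\big[(\varepsilon^2)^{2^{-L}}\big]\le\frac{400}{\rho^2}\big(\mathbb E[\varepsilon^2]\big)^{2^{-L}}.$$

By Proposition 6(ii), the left-hand side is also at most $C_{R^r}^2\,\mathbb E[\varepsilon^2]$. Lemma 11 now gives Theorem 7.

In each case of Corollary 8, $L_r=L\ge1$. Since $\operatorname{lex}(R^r)\in\Theta_0^r$, Theorems 3 and 7 yield

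$$\min\Big\{\frac1{32},\ \frac1{512\rho^2}\Big(\frac{\rho^4}m\Big)^{2^{-L}}\Big\}\le\mathfrak M_m^r\le\frac{400}{\rho^2}\Big(\frac{300K}{\rho^2m}\Big)^{2^{-L}}.$$

This is the claimed rate. Comparing each side with $\gamma$ and solving for $m$ gives the two sample size conditions. ∎

### A.5 Proof of Theorem 10

**Proof of (i).** Write $Q=R^r$, $Q'=\hat R^r$ and $\varepsilon=\varepsilon(Q,Q')$. Fix $\theta'\in\hat\Theta^r$. Let $\theta$ be its Euclidean projection onto the compact convex set $\Theta_0^r$, and put $\Delta:=\theta'-\theta$. By Lemma 11 and Jensen's inequality, it suffices to show that

$$\|\Delta\|_\infty\le\frac{20}\rho\,\varepsilon^{2^{-\min\{T,K-1\}}}.$$

As before, we may assume that $\varepsilon\le\rho$. Let $v$ be the optimal population value. By (2), $\max_eQ_e(\theta')\le v+2\varepsilon$.

We maintain a set $B$ and a counter $j$ with three properties: $\|\Delta_B\|_\infty\le\eta_j$, $|B|\ge j$, and $B$ contains $S_e$ for at least $j+1$ environments.

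To start, note that $\theta$ and $\theta'$ minimize the respective maximum risks along the segment between them. So there are $e,e'$ that satisfy the conditions of Lemma 13 with $A=\mathcal E_{\rm tr}$, $B=\emptyset$ and $j=0$. Set $B:=S_e\cup S_{e'}$, with $j:=0$ if $e=e'$ and $j:=1$ otherwise. All three properties hold.

Now suppose that $u:=\Delta-\Delta_B\ne0$. For $s\in(0,1]$, the point $\theta+su\in\Theta$ is strictly closer to $\theta'$ than $\theta$ is, so it lies outside $\Theta_0^r$. Hence some environment $e$ satisfies $Q_e(\theta+su)>v$ along a sequence $s\downarrow0$. It follows that $e\in A(u)$, $Q_e(\theta)=v$ and $\nabla Q_e(\theta)^\top u\ge0$. By (2) and (3),

$$v+\rho\|u_{S_e}\|_\infty^2\le Q_e(\theta+u)\le v+2\varepsilon+4\eta_j.$$

Thus $\|u_{S_e}\|_\infty\le\eta_{j+1}$. Since $S_e\not\subseteq B$, adding $S_e$ to $B$ and increasing $j$ by one preserves all three properties. At termination, $\Delta=\Delta_B$ and $j\le\min\{T,K-1\}$, as required.

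**Proof of (ii).** We drop the superscript MSE. Label the environments and $K$ of the leaves by $0,\dots,K-1$, and consider the following model:

- Environment $0$ lives on leaf $0$, with $Y=-1,0,1$ with probabilities $1/4,1/2,1/4$.
- Environment $1$ lives on leaf $1$, with $Y=\pm1/\sqrt2$ with equal probabilities.
- For $\ell\ge2$, environment $\ell$ has mass $1/2$ on leaf $\ell-1$, where $Y=1$, and mass $1/2$ on leaf $\ell$, where $Y=0$.

The risks are

$$R_0=\tfrac12+\theta_0^2,\qquad R_1=\tfrac12+\theta_1^2,\qquad R_\ell=\tfrac12(1-\theta_{\ell-1})^2+\tfrac12\theta_\ell^2\quad(\ell\ge2).$$

The optimal value is $1/2$. By induction, all population solutions vanish on leaves $0,\dots,K-1$.

Let $\tau:=m^{-1/2}$ and $\varepsilon:=\varepsilon(R,\hat R)$. For a constant $C$, define the event

$$E:=\big\{\hat b_0\ge\tfrac12+3\tau\big\}\cap\{\varepsilon\le C\tau\}\cap\big\{\hat\theta^{\rm RF}_\ell\ge\tfrac14\text{ for }1\le\ell\le K-2\big\}.$$

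For the original sample, $m\hat b_0\sim\mathrm{Bin}(m,1/2)$, so the probability of the first event has a positive limit. By the Berry–Esseen theorem, the conditional probability that the bootstrap version of $\hat b_0$ is at least the original one tends to $1/2$ in probability. For large $m$, the first event thus has probability bounded away from zero in both versions.

The probability of the third event tends to one, since the pooled means converge to $1/3$ on leaf $1$ and to $1/2$ on leaves $2,\dots,K-2$. By Lemma 11 and Markov's inequality, we can therefore choose $C$ and $c_0>0$ such that $\mathbb P(E)\ge c_0$ for all large $m$.

Work on $E$ with $m$ large. Every environment is then represented in the sample, since otherwise $\varepsilon\ge2$. Define $\theta^\circ$ by

$$\theta_0^\circ:=\hat a_{00},\qquad\theta_\ell^\circ:=\tau^{2^{-\ell}}\quad(1\le\ell\le K-1),$$

and by zero on unused leaves. For large $m$, all these entries are at most $1/4$.

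The point $\theta^\circ$ minimizes $\hat R_0$. Since $|\hat a_{00}|,|\hat a_{11}|\le C\tau$,

$$\hat R_0(\theta^\circ)=\hat b_0-\hat a_{00}^2\ge\tfrac12+2\tau,\qquad\hat R_1(\theta^\circ)=\tfrac12+\tau-2\hat a_{11}\sqrt\tau\le\tfrac12+2\tau.$$

For $\ell\ge2$, put $x:=\theta^\circ_{\ell-1}=(\theta^\circ_\ell)^2\in[\sqrt\tau,1/4]$. Then

$$\hat R_\ell(\theta^\circ)\le\tfrac12-\tfrac x2+\tfrac{x^2}2+C\tau\le\tfrac12-\tfrac{\sqrt\tau}4+C\tau\le\tfrac12.$$

So the maximum empirical risk at $\theta^\circ$ equals $\min_\theta\hat R_0(\theta)$, and $\theta^\circ\in\hat\Theta$. It follows that

$$\mathbb E\big[d_\subset(\hat\Theta,\Theta_0)\big]\ge c_0(\theta^\circ_{K-1})^2=c_0\,m^{-2^{-(K-1)}}.$$

**Proof of (iii).** On $E$, define $\theta^+$ by $\theta^+_\ell:=\max\{\tilde\theta_\ell,\theta_\ell^\circ\}$ for $1\le\ell\le K-2$, and by $\theta^+_\ell:=\tilde\theta_\ell$ otherwise.

For $\ell\in\{0,1\}$, the risk $\hat R_\ell$ depends only on $\theta_\ell$. For $\ell\ge2$, it depends only on $(\theta_{\ell-1},\theta_\ell)$ and is nonincreasing in $\theta_{\ell-1}\in[-1,1]$. Hence, for every $\ell$,

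$$\hat R_\ell(\theta^+)\le\max\{\hat R_\ell(\tilde\theta),\hat R_\ell(\theta^\circ)\},$$

so $\theta^+\in\hat\Theta$. For $1\le\ell\le K-2$, we have $\theta_\ell^\circ\le1/4\le\hat\theta_\ell^{\rm RF}$. Thus $\theta^+$ is at least as close to $\hat\theta^{\rm RF}$ as $\tilde\theta$ is. Uniqueness of the projection gives $\theta^+=\tilde\theta$, and so $\tilde\theta_{K-2}\ge\tau^{2^{-(K-2)}}$ on $E$.

Whether or not $E$ occurs,

$$\tfrac12-\tilde\theta_{K-2}\le R_{K-1}(\tilde\theta)\le\tfrac12+2\varepsilon,$$

so $\tilde\theta_{K-2}\ge-2\varepsilon$. Lemma 11 gives $\mathbb E[\varepsilon]=O(\tau)$. Since $K\ge3$, for all large $m$,

$$\mathbb E[\tilde\theta_{K-2}]\ge c_0\,\tau^{2^{-(K-2)}}-2\,\mathbb E[\varepsilon]\ge\frac{c_0}2\,\tau^{2^{-(K-2)}}.$$

Squaring proves (iii). The constant $c:=c_0^2/4$ works for both (ii) and (iii). ∎
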